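\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kh}{\hat k}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Ultraviolet relaxation without critical slowing down in lattice $\phi^4$ theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative sampler can reproduce the long waves of a lattice field while its short-distance errors make the effective sample size exponentially small. We prove that in interacting $\phi^4$ theory these errors can be removed without critical slowing down. The Fourier modes below a cutoff $\Lambda$ are tied to a noisy copy of their initial values by a weak harmonic potential. For every dimension $d\ge2$, every quartic coupling and every $\Lambda>0$, the tethered theory has summable correlations and satisfies a logarithmic Sobolev inequality. The constants are uniform in the volume $V$ and in the infrared data, throughout the symmetric phase, at the critical point and in a strip of the broken phase. The relative entropy of any sampler therefore decays, at a volume-independent rate, to at most its value at the scale $\Lambda$. Correctly distributed low modes can be completed to a full configuration in $O(V\log^2V)$ operations, and weights that depend only on these modes correct all observables. The proof uses a maximum principle to bound the frustrated tethered theory by a subcritical ferromagnet. In the continuum limit in two and three dimensions, a sufficiently large physical cutoff gives a relaxation rate of order $\Lambda^2$ for every renormalized mass. Conversely, fixing $o(V)$ modes cannot remove critical slowing down. The distribution of the low modes remains an input.
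\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Normalizing flows and diffusion models propose whole lattice configurations at once~\cite{Albergo,WAZ}. They are made exact by a weight or an accept--reject step, whose efficiency decays exponentially with the volume when the model has a fixed local error~\cite{Abbott}. Iso and Wang~\cite{IW} resolved this loss by scale. They compared model and target after discarding the modes above a cutoff $\Lambda$, and proposed to correct only infrared variables, leaving the rest to local updates. In the free field they proved a volume-independent bound on the number of updates at fixed correlation length. In nearly critical $\phi^4$ theory they met two obstacles: relaxing the ultraviolet shifts the corrected variables, and the lowest uncorrected modes stay slow. Neither was visible in a test that supplied all modes below a cutoff and held them fixed during the relaxation.

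The expectation that the fine modes are not critical once the coarse ones are given also underlies inverse renormalization-group algorithms~\cite{RSB,Marchand,Hasenfratz}. For three-dimensional $\phi^4$ theory with softly constrained block variables, Bachtis measured a dynamic exponent $z=0.03(2)$~\cite{Bachtis}. The expectation is not automatic. Constrained spin systems can have phase transitions of their own~\cite{EFS}, and excluding them near a critical point has required a separate analysis for particular transformations of planar Ising models~\cite{HK}.

For $\phi^4$ theory the closest rigorous results are of two kinds. First, the action is convex in the modes above a threshold set by the bare parameters~\cite{Guth}. For the action~\eqref{eq:S} below this requires $2\kappa\Lambda^2>4d\kappa+4\lambda-2$, which excludes the scaling region $\Lambda\to0$. Second, Bauerschmidt and Dagallier~\cite{BD} used the Ding--Song--Sun inequality~\cite{DSS} to prove a logarithmic Sobolev inequality in the symmetric phase. Its constant necessarily vanishes at the critical point. Their method also controls the field given a noisy copy of \emph{all} its modes, because such a copy only raises the mass. A copy of the low modes alone adds antiferromagnetic couplings of infinite range. Ferromagnetic correlation inequalities do not apply to them, and the critical theory has no gap that would allow perturbation theory.

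This leaves two questions:
\begin{enumerate}
\item[(1)] At an interacting critical point, does the distribution of the modes below an arbitrarily small cutoff suffice to generate full configurations without critical slowing down?
\item[(2)] Can the number of supplied modes be kept independent of the volume?
\end{enumerate}
We show that the answer to the first question is yes, for all $d\ge2$ and all quartic couplings, if the supplied modes are held by a weak tether. The answer to the second is no: for a bound that is uniform up to the critical point, any fixed fraction of the modes suffices, and a vanishing fraction does not.

The main new step concerns the external field that maximizes a covariance. We show that at this field all frustration disappears. The worst case of the tethered theory is then a ferromagnet cut along domain walls, which is bounded by a uniform ferromagnet strictly below its critical coupling. Maximum principles have recently been used to reprove and extend the Ding--Song--Sun inequality for ferromagnets~\cite{Ho,ABBD}. Our argument was suggested by the mean-preserving localization of Ref.~\cite{EKZ}, and the comparison of derivatives follows the strategy of Aizenman and Grimmett~\cite{AG}. The passage from covariances to relaxation is the established method of Refs.~\cite{BD,CE}.

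Section~\ref{sec:tether} defines the algorithm and states the main theorem. Section~\ref{sec:corr} proves the covariance bound from three correlation inequalities. Section~\ref{sec:cont} treats the continuum limit, and Sec.~\ref{sec:number} answers the second question. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the consequences and limitations. The remaining proofs are given in Appendix~\ref{app}.

\section{Relaxation with tethered infrared modes}\label{sec:tether}

\subsection{Model and overlap flow}
On a periodic lattice with $V=L^d$ sites, $L\ge3$ and $d\ge2$, the target is $p=e^{-S}/Z$ with
\begin{equation}\label{eq:S}
S=-2\kappa\sum_{x,\mu}\phi_x\phi_{x+\hat\mu}+\sum_xU(\phi_x),\qquad U(\phi)=\phi^2+\lambda(\phi^2-1)^2,\quad\lambda>0 .
\end{equation}
Let $\chi_L(\kappa)=\sum_x\langle\phi_0\phi_x\rangle$, and let $\chi_\infty(\kappa)$ be the same sum in the infinite-volume state with free boundary conditions. We use the following standard facts about the critical coupling $\kappa_c\in(0,\infty)$~\cite{Simon,ABF}. For $\kappa<\kappa_c$,
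\begin{equation}\label{eq:chibar}
\bar\chi(\kappa)=\sup_L\chi_L(\kappa)<\infty ,
\end{equation}
and $\chi_\infty(\kappa)\to\infty$ as $\kappa\uparrow\kappa_c$.

The map $R_\Lambda$ retains the Fourier modes with $\kh\le\Lambda$, where $\kh^2=\sum_\mu4\sin^2(k_\mu/2)$. We write $\Phi=R_\Lambda\phi$, and $p_\Phi$, $q_\Phi$ for its law under the target and under a sampler $q$. With $D$ the relative entropy, we measure the infrared error by
\begin{equation}
D(\Lambda)=D(q_\Phi\|p_\Phi),\qquad D_2(\Lambda)=\log\int p_\Phi^2/q_\Phi .
\end{equation}
The second quantity is the overlap flow of Ref.~\cite{IW}.

\subsection{Tether and sweeps}
Choose a smooth, radial, nonzero function $\vartheta(k)\ge0$ supported in $|k|\le\frac12\min(\Lambda,1)$, and set $b=\vartheta*\vartheta/(\vartheta*\vartheta)(0)$. Then $0\le b\le b(0)=1$, and $b$ vanishes for $\kh>\Lambda$. Its Fourier coefficients $B^\infty_x$, $x\in\mathbb Z^d$, are squares of real numbers. They sum to one, have cubic symmetry and decay faster than any power, and $\beta=B^\infty_{\hat\mu}>0$. Let $B$ be the operator on the periodic lattice that multiplies the mode $k$ by $b(k)$. Its entries are $B_{xz}=\sum_{n\in\mathbb Z^d}B^\infty_{x-z+Ln}\ge0$, and its rows sum to one.

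Given a configuration $\phi$ and a strength $t>0$, we first draw
\begin{equation}\label{eq:y}
y=tB\phi+(tB)^{1/2}\xi ,
\end{equation}
with $\xi$ standard white noise. The variable $y$ depends on $\phi$ only through $\Phi$. Under the target, the law of $\phi$ given $y$ is
\begin{equation}\label{eq:nu}
\nu_y(\phi)\propto\exp\Big[-S(\phi)-\frac t2\,\phi\cdot B\phi+y\cdot\phi\Big].
\end{equation}
The added terms form a harmonic tether on the low modes, as in Gaussian block-spin transformations and tethered Monte Carlo~\cite{BW,Tether}. We then keep $y$ fixed and relax $\phi$ toward $\nu_y$.

One option is Langevin dynamics, $d\phi=\nabla\log\nu_y\,dT+\sqrt2\,dW$. It contracts the relative entropy by $e^{-2\gamma T}$ if $\nu_y$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
D(q\|\nu_y)\le\frac1{2\gamma}\int q\,\big|\nabla\log(q/\nu_y)\big|^2\qquad\text{for all }q .
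\end{equation}
A second option has no discretization error. It is a heat bath with a Hubbard--Stratonovich field, a variant of the proximal sampler~\cite{LST}. Let $A$ be the adjacency matrix, $K=-2\kappa A+tB$, and $C=c-K$, with the constant $c=4d(\kappa_c+\delta)+t$ and $\delta$ as in Theorem~\ref{thm:main}. Then $0\preceq C\preceq2c$. One \emph{sweep} consists of two steps:
\begin{equation}\label{eq:sweep}
\eta=C\phi+C^{1/2}\xi,\qquad
\phi_x\sim\exp\big[-U(\phi_x)-\tfrac c2\phi_x^2+(y_x+\eta_x)\phi_x\big]\ \text{ independently}.
\end{equation}
The second step samples the law of $\phi$ given $\eta$, so a sweep leaves $\nu_y$ invariant. With fast Fourier transforms it costs $O(V\log V)$ operations, where a draw from a one-dimensional density counts as one operation.

\subsection{Main result}
\begin{theorem}[No critical slowing down above the cutoff]\label{thm:main}
Let $d\ge2$, $\lambda>0$ and $\Lambda>0$. There are constants $t,\delta,\chi_*,\gamma,\rho\in(0,\infty)$, depending only on $d$, $\lambda$ and $\Lambda$, such that the following hold for every $L\ge3$ and every $0\le\kappa\le\kappa_c+\delta$.
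\begin{enumerate}
\item[(i)] For every $y\in\mathbb R^V$ and every site $x$, $\ \sum_{x'}|\Cov_{\nu_y}(\phi_x,\phi_{x'})|\le\chi_*$.
\item[(ii)] For every $y$, the measure $\nu_y$ satisfies Eq.~\eqref{eq:LSI}, and one sweep contracts $D(\,\cdot\,\|\nu_y)$ by the factor $e^{-\rho}$.
\item[(iii)] Draw $\phi$ from any distribution $q$, draw $y$ from Eq.~\eqref{eq:y}, and apply $n$ sweeps. The law $q_n$ of the result satisfies
\begin{equation}\label{eq:main}
D(q_n\|p)\ \le\ D(\Lambda)+e^{-\rho n}D(q\|p).
\end{equation}
For Langevin dynamics the same holds with $e^{-2\gamma T}$ in place of $e^{-\rho n}$.
\end{enumerate}
\end{theorem}
Part (i) is proved in Sec.~\ref{sec:corr}, and parts (ii) and (iii) in Appendix~\ref{app:entropy}. That the equilibrium error is bounded by the coarse error is the data-processing inequality, as noted in Ref.~\cite{Bachtis}. The content of Eq.~\eqref{eq:main} is that $\rho$ depends on neither the volume nor the correlation length. Without the tether, the Langevin relaxation time is at least $\chi_L$, which diverges with $L$ at $\kappa_c$.

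\subsection{Composite chain and reweighting}
The marginal test of Ref.~\cite{IW} accepts proposals according to the ratio $w=p_\Phi/q_\Phi$, which we assume to exist. Its stationary law is $\pi=p_\Phi\,q(\,\cdot\,|\Phi)$, and this is also the law of $q$ reweighted by $w$. Let $\pi_n$ be the law obtained from $\pi$ by drawing $y$ and applying $n$ sweeps. For real orthonormal Fourier modes, let $G_k$ and $G_k^{(n)}$ be the second moments under $p$ and $\pi_n$.

\begin{corollary}[Completion of the low modes]\label{cor}
In the setting of Theorem~\ref{thm:main}, with $D_0=D(\pi\|p)$,
\begin{equation}\label{eq:cor}
D(\pi_n\|p)\le e^{-\rho n}D_0,\qquad
\sum_k\Big(\sqrt{G_k^{(n)}}-\sqrt{G_k}\Big)^2\le\frac2\gamma\,e^{-\rho n}D_0 .
\end{equation}
If the sweeps start from independent standard white noise instead of the proposal, both bounds hold with $D_0$ replaced by $C_0V$, where $C_0$ depends only on $d$, $\lambda$ and $\Lambda$.
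\end{corollary}
The proof is in Appendix~\ref{app:entropy}. By Pinsker's inequality, a sample of $p_\Phi$ can be completed to a configuration within total variation distance $\varepsilon$ of $p$ by $O(\log(V/\varepsilon))$ sweeps. A prescribed mean-square accuracy per mode needs a number of sweeps independent of $V$.

Alternatively, one may complete every proposal and attach to it the weight $w$ of its original low modes. These weights have the asymptotic effective sample fraction $e^{-D_2(\Lambda)}$, and they now correct \emph{every} bounded observable, up to the bias allowed by Eq.~\eqref{eq:cor}. The overlap flow is thus an attainable sampling efficiency for the full theory.

\section{Correlations at the critical point}\label{sec:corr}

We work with the larger family of measures on a finite set of sites $\Omega$,
\begin{equation}\label{eq:family}
\exp\Big[\sum_{a<b}J_{ab}\phi_a\phi_b-\sum_a\big(U(\phi_a)+\tfrac12m_a\phi_a^2-h_a\phi_a\big)\Big],\qquad m_a\ge0,\quad h_a\in\mathbb R .
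\end{equation}
Let $G^J_{xx'}$ be the two-point function at $m=h=0$. Two known results hold for $J\ge0$. By the Griffiths inequalities~\cite{Ginibre}, the zero-field two-point function is nonnegative, increases with each $J_{ab}$ and decreases with each $m_a$. By the Ding--Song--Sun inequality, in the form of Ref.~\cite[Proposition~2.4]{BD}, covariances in any field are nonnegative and at most their zero-field values. Hence
\begin{equation}\label{eq:DSS}
0\le\Cov_{J,m,h}(\phi_x,\phi_{x'})\le G^J_{xx'}\qquad(J\ge0).
\end{equation}

\subsection{Worst-case field}
\begin{proposition}[Removal of frustration]\label{prop:max}
For each pair of sites let $\mathcal I_{ab}$ be a compact interval containing $0$. For $\sigma\in\{\pm1\}^\Omega$ define $J^\sigma_{ab}=\max\{\sigma_a\sigma_bj:j\in\mathcal I_{ab}\}\ge0$. If $J_{ab}\in\mathcal I_{ab}$ for all pairs, then for all $m\ge0$ and all $h$,
\begin{equation}\label{eq:max}
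|\Cov_{J,m,h}(\phi_x,\phi_{x'})|\le\max_\sigma G^{J^\sigma}_{xx'} .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:max}. The dependence on $\sigma$ is essential for our purpose. Replacing the tether by its absolute value would make the critical theory supercritical. In $J^\sigma$, a long antiferromagnetic bond survives only if it crosses a domain wall of $\sigma$, and along that wall the strong ferromagnetic bonds are cut.

\subsection{Domain walls and long bonds}
Two further inequalities compare long bonds with nearest-neighbor edges. From now on $\Omega$ is the periodic lattice and $|a-b|$ is the graph distance.

\begin{proposition}[Local comparison of bonds]\label{prop:wall}
There is $c_*\in(0,1]$, depending only on $d$ and $\lambda$, with the following property. Suppose that $J\ge0$, that all nearest-neighbor couplings are at least $\kappa_c/2$, and that $\sum_bJ_{ab}\le4d\kappa_c+1$ for all $a$. Then for every edge $e$ on a shortest path from $a$ to $b$, and all $x,x'$,
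\begin{equation}
\frac{\partial G^J_{xx'}}{\partial J_{ab}}\le c_*^{-|a-b|}\,\frac{\partial G^J_{xx'}}{\partial J_e}.
\end{equation}
\end{proposition}

The exponential factor is too large for the tail of $B$, which cannot decay exponentially because $b$ has compact support. For a homogeneous model the factor improves to a power.

\begin{proposition}[Homogeneous comparison of bonds]\label{prop:tail}
Suppose that $J\ge0$ is invariant under translations and cubic symmetries, and let $\Sigma=\sum_{x,x'}G^J_{xx'}$. Then for $a\ne b$ and every edge $e$,
\begin{equation}
\frac{\partial\Sigma}{\partial J_{ab}}\le|a-b|^2\,\frac{\partial\Sigma}{\partial J_e}.
\end{equation}
\end{proposition}
Both are proved in Appendix~\ref{app:bonds}.

\subsection{Reduction to a subcritical ferromagnet}\label{sec:reduce}
We now prove Theorem~\ref{thm:main}(i), also with arbitrary additional masses $m_a\ge0$. Fix $r\ge1$ such that $\sum_{|x|>r}|x|^2B^\infty_x\le d\beta/2$, with $|x|$ the $\ell^1$ norm. The same bound holds on every periodic lattice, since periodization only shortens distances. Set
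\begin{equation}\label{eq:consts}
t=\min\Big\{1,\ \frac{\kappa_c\,c_*^r}{2(2r+1)^d}\Big\},\qquad\delta=\frac{t\beta}4,\qquad J_0=2\kappa_c-\frac{t\beta}2\ge\kappa_c .
\end{equation}

\paragraph{Removing the frustration.} The measure $\nu_y$ has the form~\eqref{eq:family} with $J_{ab}=2\kappa A_{ab}-tB_{ab}$, $m_a=tB_{aa}$ and $h=y$. Since $\kappa\le\kappa_c+\delta$ and $B_{ab}\ge\beta$ on edges, $J_{ab}$ lies in $\mathcal I_{ab}=[-tB_{ab},J_0A_{ab}]$. Proposition~\ref{prop:max} applies with
\begin{equation}
J^\sigma_{ab}=J_0A_{ab}\one_{\sigma_a=\sigma_b}+tB_{ab}\one_{\sigma_a\ne\sigma_b}.
\end{equation}

\paragraph{Removing the walls.} Call an edge a wall edge if $\sigma$ differs at its ends. For $0\le\theta\le1$ define
\begin{equation}
\bar J_{ab}=J_0A_{ab}+tB_{ab}\one_{|a-b|>r},\qquad
J_{ab}(\theta)=\bar J_{ab}+\theta\,\one_{\sigma_a\ne\sigma_b}\Big(tB_{ab}\one_{|a-b|\le r}-\frac{J_0}2A_{ab}\Big).
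\end{equation}
Then $J^\sigma\le J(1)$ entrywise, and each $J(\theta)$ satisfies the hypotheses of Proposition~\ref{prop:wall}. A shortest path between two sites of opposite sign contains a wall edge. Assign each such pair with $|a-b|\le r$ to one of these edges. Both sites lie within distance $r$ of a fixed end of that edge, so the pairs assigned to one edge have total weight $\sum B_{ab}\le(2r+1)^d$. Therefore
\begin{equation}
\frac{d}{d\theta}G^{J(\theta)}_{xx'}\le\sum_{e\text{ wall}}\Big[t\,c_*^{-r}(2r+1)^d-\frac{J_0}2\Big]\frac{\partial G^{J(\theta)}_{xx'}}{\partial J_e}\le0 .
\end{equation}
It follows that $G^{J^\sigma}\le G^{J(1)}\le G^{\bar J}$ entrywise for every $\sigma$, and hence
\begin{equation}\label{eq:pointwise}
|\Cov_{\nu_y}(\phi_x,\phi_{x'})|\le G^{\bar J}_{xx'} .
\end{equation}

\paragraph{Removing the tail.} Now interpolate along
\[
J'_{ab}(\theta)=\big[J_0+(1-\theta)t\beta/4\big]A_{ab}+\theta\,tB_{ab}\one_{|a-b|>r}.
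\]
There are $dV$ edges, so Proposition~\ref{prop:tail} gives
\begin{equation}
\frac{d\Sigma}{d\theta}\le\frac{tV}2\Big[-\frac{d\beta}2+\sum_{|x|>r}|x|^2B_{0x}\Big]\frac{\partial\Sigma}{\partial J_e}\le0 .
\end{equation}
Here $J'(1)=\bar J$, while $J'(0)$ is the original model with $\kappa=\kappa_c-\delta/2$. By translation invariance,
\begin{equation}\label{eq:chistar}
\sum_{x'}G^{\bar J}_{xx'}\le\chi_*:=\bar\chi(\kappa_c-\delta/2)<\infty .
\end{equation}
Equations~\eqref{eq:pointwise} and~\eqref{eq:chistar} prove part (i). \qed

\section{Continuum limit}\label{sec:cont}

The constants of Theorem~\ref{thm:main} depend on the bare coupling. A different argument gives explicit constants that survive the continuum limit, at the price of a lower bound on the physical cutoff. Let $d=2$ or $3$, let $\ell$ be the lattice spacing, and take $L$ even with $L\ell\ge1$. The action is
\begin{equation}\label{eq:Scont}
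S=\ell^d\sum_x\Big[\tfrac12\phi_x\big((-\Delta_\ell+m_0^2)\phi\big)_x+\tfrac g4\phi_x^4\Big],
\end{equation}
where $m_0^2$ is the renormalized mass parameter $\mu\in\mathbb R$ plus the usual counterterm~\cite[Eq.~(1.3)]{BD}. In this section momenta are in physical units, and scalar products, gradients and white noise refer to $\ell^d\sum_x$.

\begin{theorem}[Relaxation at a physical cutoff]\label{thm:cont}
For every $g>0$ and $\mu\in\mathbb R$ there is $\Lambda_0<\infty$ with the following property. Let $\Lambda\ge\Lambda_0$, let $B$ be the orthogonal projector on $\kh\le\Lambda$, and let $t=\Lambda^2/4$. Then $\nu_y$ satisfies Eq.~\eqref{eq:LSI} with
\begin{equation}
\gamma=\Lambda^2/34
\end{equation}
for all $y$, $\ell$ and $L$. In particular, the Langevin version of Eq.~\eqref{eq:main} holds with this $\gamma$.
\end{theorem}
The proof is in Appendix~\ref{app:cont}. The theorem covers the critical point and any point of the broken phase. The number of supplied modes per physical volume stays bounded as $\ell\to0$, whereas the convexity threshold of Ref.~\cite{Guth} diverges with the counterterm.

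\section{Number of collective variables}\label{sec:number}

Theorem~\ref{thm:main} uses a fraction $O(\Lambda^d)$ of the modes in large volumes. This fraction can be made arbitrarily small, but it cannot tend to zero.

\begin{proposition}[Subextensive data]\label{prop:lower}
Fix $\kappa<\kappa_c$ and let $\phi\sim p$. For each $L$, let $\mathcal Y$ be either (a) any data with mutual information $I(\phi;\mathcal Y)=o(V)$, or (b) the exact values of $o(V)$ Fourier modes. Then
\begin{equation}
\liminf_{L\to\infty}\E\,\big\|\Cov(\phi\,|\,\mathcal Y)\big\|\ge\chi_\infty(\kappa),
\end{equation}
where $\|\cdot\|$ is the operator norm.
\end{proposition}
The proof is in Appendix~\ref{app:lower}. Case (a) includes $o(V)$ arbitrary collective variables, each recorded with Gaussian noise of fixed relative size. Linear test functions show that the relaxation time of Langevin dynamics at fixed $\mathcal Y$, that is, its inverse spectral gap, is at least $\|\Cov(\phi|\mathcal Y)\|$. With subextensive data its mean therefore diverges as $\kappa\uparrow\kappa_c$, just as it does with no data.

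\section{Discussion}\label{sec:disc}

\subsection{Implications for sampler design}
Both obstacles observed in Ref.~\cite{IW} are removed by the tether. The law of $y$ is conserved exactly, so any transfer of ultraviolet error to the infrared is contained in the decaying term of Eq.~\eqref{eq:main}. The slow modes are also held in place. By Theorem~\ref{thm:main}(i), the magnetization per site has variance at most $\chi_*/V$ at fixed $y$, compared with $\chi_L/V$ in the target.

The theorem also bears on the cost of the infrared input. Let $Z(y)$ be the normalization of Eq.~\eqref{eq:nu}. Up to a known Gaussian term, $-\log Z(y)$ is the effective action of the smoothed low modes. Its gradient is $-\langle\phi\rangle_{\nu_y}$, so the mean force on all these modes can be sampled by sweeps that do not slow down. By Eq.~\eqref{eq:pointwise}, its Hessian has a summable kernel, uniformly in the field and in the volume, even at $\kappa_c$.

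\subsection{Scope}
The tether is weak, and we do not prove the corresponding statement for low modes that are frozen exactly. In Theorem~\ref{thm:main}, $t$ is exponentially small in the range $r$ of the filter. The theorem thus establishes the scaling with $V$ and with the correlation length, but it does not give practical constants or the optimal dependence on $\Lambda$. The rate in Theorem~\ref{thm:cont} is in physical Langevin time and does not include the cost of resolving the lattice scale. We have not analyzed hybrid Monte Carlo or gauge fields. Finally, sampling the low modes remains a critical problem, with fewer variables and a more complicated action.

\section{Conclusions}\label{sec:concl}

In lattice $\phi^4$ theory, critical slowing down and the exponential loss of overlap can both be confined to the modes below any chosen cutoff. Given their distribution, tethered sweeps generate full configurations at nearly linear cost, uniformly through the critical point. Given their density ratio, the efficiency of reweighting is set by $D_2(\Lambda)$ for all observables. A positive density of infrared variables is needed for this uniformity, and every positive density suffices.

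\appendix
\section{Derivations}\label{app}

We use the Brascamp--Lieb, Holley--Stroock, Bakry--\'Emery, Otto--Villani and Stam inequalities in their textbook forms~\cite{BGL}.

\subsection{Worst-case field}\label{app:max}
We prove Proposition~\ref{prop:max} by induction on $|\Omega|$. Let $F=\phi_x$ and $F'=\pm\phi_{x'}$. Write $u(J,m,h)=\Cov(F,F')$, and let $u_*$ be the right side of Eq.~\eqref{eq:max}. We must show $u\le u_*$ for both signs. Constants in this subsection may depend on $\Omega$, $\lambda$ and the intervals, but not on $J$, $m$ or $h$.

\paragraph{Large fields and masses.} Since $U''=12\lambda\phi^2+2-4\lambda$, there is a bounded smooth $U_1$ with $(U+U_1)''\ge\|J\|+1+\lambda\phi^2$ for all admissible $J$. For example, take a large multiple of $\phi^2$ and cut it off smoothly on a large scale. Replacing $U$ by $U+U_1$ changes the density by a bounded factor. The Brascamp--Lieb inequality and the Holley--Stroock argument then give
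\begin{equation}\label{eq:BL}
\Var(O)\le\mathrm{const}\sum_a\Big\langle\frac{(\partial_aO)^2}{1+m_a+\lambda\phi_a^2}\Big\rangle .
\end{equation}
In particular, all covariances and all central moments of the $\phi_a$ are bounded.

Take a sequence of parameters with $|m|+|h|\to\infty$. Along a subsequence, some site $a$ has $m_a\to\infty$ or $|\langle\phi_a\rangle|\to\infty$. Otherwise $m$ and all moments would be bounded, and so would $h_a=\langle U'(\phi_a)+m_a\phi_a-\sum_bJ_{ab}\phi_b\rangle$. In both cases Eq.~\eqref{eq:BL} gives $\Var(\phi_a)\to0$. Now write
\[
u=\E\,\Cov(F,F'|\phi_a)+\Cov\big(\E[F|\phi_a],\E[F'|\phi_a]\big).
\]
Conditioning on $\phi_a$ gives a model of the same family on $\Omega\setminus\{a\}$. The first term vanishes if $a\in\{x,x'\}$. Otherwise it is at most $u_*$, by the induction hypothesis and the Griffiths inequalities. The conditional means are uniformly Lipschitz in $\phi_a$, because each is either $\pm\phi_a$ or has a derivative that is a bounded combination of conditional covariances. The second term therefore tends to zero. Hence $\limsup u\le u_*$ as $|m|+|h|\to\infty$.

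\paragraph{The maximum.} Suppose that $\sup u>u_*+2\varepsilon$ for some $\varepsilon>0$. Then the function
\[
u+\frac\varepsilon{|\Omega|}\sum_a\frac{m_a}{1+m_a}
\]
attains its maximum at a finite point $(J,m,h)$, where $u>u_*$. At this point
\begin{equation}\label{eq:opt}
\nabla_hu=0,\qquad\nabla_h^2u\preceq0,\qquad\partial u/\partial m_a<0\quad\text{for all }a .
\end{equation}
The last inequality holds both for $m_a>0$ and for $m_a=0$.

Let $\Xi=(F-\langle F\rangle)(F'-\langle F'\rangle)$, $f_a=\Cov(F,\phi_a)$, $f'_a=\Cov(F',\phi_a)$ and $E_{ab}=\Cov(\Xi,\phi_a\phi_b)$. Differentiation gives
\[
\frac{\partial u}{\partial J_{ab}}=E_{ab},\qquad\frac{\partial u}{\partial m_a}=-\frac12E_{aa},\qquad\frac{\partial u}{\partial h_a}=\Cov(\Xi,\phi_a).
\]
The second derivative in $h$ is the joint cumulant of $F,F',\phi_a,\phi_b$. When $\nabla_hu=0$, it equals $-N_{ab}$, with
\begin{equation}\label{eq:N}
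N_{ab}=f_af'_b+f_bf'_a-E_{ab}.
\end{equation}
By Eq.~\eqref{eq:opt}, $N\succeq0$ and $E_{aa}>0$, so $0\le N_{aa}<2f_af'_a$. Thus $f_a$ and $f'_a$ are nonzero and have a common sign $\sigma_a$. Moreover,
\[
|N_{ab}|\le\sqrt{N_{aa}N_{bb}}<2\sqrt{f_af'_af_bf'_b}\le\sigma_a\sigma_b\,(f_af'_b+f_bf'_a).
\]
Together with Eq.~\eqref{eq:N}, this gives $\sigma_a\sigma_b\,\partial u/\partial J_{ab}>0$ for all $a\ne b$. Maximality in $J$ forces $\sigma_a\sigma_bJ_{ab}=J^\sigma_{ab}$ for every pair. After the substitution $\phi_a\to\sigma_a\phi_a$, the measure is a ferromagnet with couplings $J^\sigma$. Equation~\eqref{eq:DSS} gives $u\le G^{J^\sigma}_{xx'}\le u_*$, a contradiction. \qed

\subsection{Comparison of bonds}\label{app:bonds}

\paragraph{Two replicas.} For Proposition~\ref{prop:wall}, take independent copies $\phi,\phi'$ and set $\phi^\pm=(\phi\pm\phi')/\sqrt2$. Each of $\phi^\pm$ has the couplings $J$, and their joint potential at one site is, up to a constant,
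\[
\mathcal U(X,Y)=\tfrac\lambda2(X^4+6X^2Y^2+Y^4)+(1-2\lambda)(X^2+Y^2),\qquad X=|\phi^+|,\quad Y=|\phi^-| .
\]
The identity $\phi_a\phi_b-\phi'_a\phi'_b=\phi^+_a\phi^-_b+\phi^-_a\phi^+_b$ and the symmetry $\phi^+\leftrightarrow\phi^-$ give
\begin{equation}\label{eq:Gamma}
\frac{\partial G^J_{xx'}}{\partial J_{ab}}=\Gamma(a,b)+\Gamma(b,a),\qquad\Gamma(a,b)=\langle\phi^+_x\phi^+_a\phi^-_{x'}\phi^-_b\rangle .
\end{equation}
We show that moving either argument of $\Gamma$ to a neighboring site reduces it by at most a factor $c_*$. The proposition follows by moving $a$ and $b$ along the path to the two ends of $e$.

Given $X$, the signs of $\phi^+$ form an Ising model with couplings $j_{zz'}=J_{zz'}X_zX_{z'}$. Let $Z_{xa}(X)$ be its partition function times its two-point function at $x,a$. This is a power series in $X$ with nonnegative coefficients. Up to a factor independent of $a$ and $b$, $\Gamma(a,b)$ is the integral over $X,Y\ge0$ of
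\begin{equation}\label{eq:P}
X_xX_aZ_{xa}(X)\;Y_{x'}Y_bZ_{x'b}(Y)\prod_ze^{-\mathcal U(X_z,Y_z)} .
\end{equation}
Let $\mathsf P$ be the probability measure proportional to Eq.~\eqref{eq:P}, and $\mathsf E$ its expectation.

\paragraph{Moment bound.} The random-cluster expansion reads
\[
Z_{xa}=e^{-\sum_lj_l}\sum_{\omega:\,x\leftrightarrow a}2^{k(\omega)}\prod_{l\in\omega}(e^{2j_l}-1),
\]
where $\omega$ is a set of bonds $l$ that connects $x$ to $a$, and $k(\omega)$ counts its clusters. Let $\mathsf Q$ be the probability measure on $\omega$ defined by this sum. Since $s/(1-e^{-s})\le1+s$,
\[
j_l\,\partial_{j_l}\log Z_{xa}\le j_l+\mathsf Q(l\in\omega).
\]
Deleting a bond cannot decrease $k(\omega)$. The probability that $l$ is present but not needed to connect $x$ to $a$ is therefore at most $1-e^{-2j_l}\le2j_l$. At most two bonds at a given site are needed, because needed bonds lie on every self-avoiding path from $x$ to $a$. Hence
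\[
X_z\,\partial_{X_z}\log Z_{xa}\le2+3\sum_{z'}J_{zz'}X_zX_{z'} .
\]
Integration by parts in Eq.~\eqref{eq:P} now gives $\mathsf E[X_z\partial_{X_z}\mathcal U]\le5+3\sum_{z'}J_{zz'}\mathsf E[X_zX_{z'}]$, and likewise for $Y$. Put $\varrho_z^2=X_z^2+Y_z^2$ and $M_4=\max_z\mathsf E\varrho_z^4<\infty$. Since $(X\partial_X+Y\partial_Y)\mathcal U\ge2\lambda\varrho^4-4\lambda\varrho^2$, adding the two bounds yields
\[
2\lambda M_4\le10+\big[4\lambda+3(4d\kappa_c+1)\big]\sqrt{M_4}.
\]
So there is $\varrho_*$, depending only on $d$ and $\lambda$, with $\mathsf P(\varrho_z>\varrho_*)\le1/8$ for every $z$.

\paragraph{Moving a source.} Let $a'$ be a neighbor of $a$. Given all other variables, $X_{a'}$ has a density proportional to $e^{-\mathcal U(X_{a'},Y_{a'})}$ times a nondecreasing function. Hence there is $\varepsilon_*>0$, depending only on $\lambda$ and $\varrho_*$, such that $X_{a'}<\varepsilon_*$ has conditional probability at most $1/4$ whenever $Y_{a'}\le\varrho_*$. With probability at least $1/2$ we therefore have both $X_a\le\varrho_*$ and $X_{a'}\ge\varepsilon_*$.

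The Griffiths inequalities for the Ising model give $Z_{xa'}\ge Z_{xa}\tanh j_{aa'}$. Since $\tanh(s)/s$ is decreasing,
\[
\frac{\Gamma(a',b)}{\Gamma(a,b)}\ge\mathsf E\Big[\frac{X_{a'}}{X_a}\tanh(J_{aa'}X_aX_{a'})\Big]\ge\frac{\varepsilon_*}{2\varrho_*}\tanh\frac{\kappa_c\varrho_*\varepsilon_*}2 .
\]
Take $c_*$ to be the smaller of this number and one. The second argument is moved in the same way, using $Y$. This proves Proposition~\ref{prop:wall}. \qed

\paragraph{Homogeneous couplings.} For Proposition~\ref{prop:tail}, use the notation of Appendix~\ref{app:max} with $F=F'=\sum_x\phi_x$ and $m=0$. By Eq.~\eqref{eq:DSS}, $u=\Var(F)$ is maximal in $h$ at $h=0$, where it equals $\Sigma$. There the matrix~\eqref{eq:N} is positive semidefinite, and $E_{ab}=\partial\Sigma/\partial J_{ab}$ for $a\ne b$. By symmetry, $f_a$ and $E_{aa}=E_{00}$ do not depend on $a$, and $E_e$ is the same for all edges. Thus
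\[
N_{aa}+N_{bb}-2N_{ab}=2(E_{ab}-E_{00})
\]
is the square of a Euclidean distance between $a$ and $b$. The triangle inequality along a shortest path gives $E_{ab}-E_{00}\le|a-b|^2(E_e-E_{00})$. Since $E_{00}\ge0$ by the Griffiths inequalities, $E_{ab}\le|a-b|^2E_e$. \qed

\subsection{From covariances to relaxation}\label{app:entropy}

\paragraph{Conservation of entropy.} We recall the argument of Ref.~\cite{CE}. Let $\nu$ be one of the measures above, let $\Pi$ be an orthogonal projector, and observe $z_s=\Pi(s\phi+W_s)$, with $W$ a standard Brownian motion. Write $\nu_s$ and $q_s$ for the conditional laws of $\phi$ under the priors $\nu$ and $q$. They are obtained by multiplying the priors by $\exp(z_s\cdot\phi-\frac s2\phi\cdot\Pi\phi)$ and normalizing. Set $H(s)=\E\,D(q_s\|\nu_s)$, with $z_s$ generated from $\phi\sim q$. We may assume that $H(0)=D(q\|\nu)$ is finite.

The chain rule and Girsanov's theorem give
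\begin{equation}\label{eq:girsanov}
H(0)-H(s)=D\big(\mathrm{law}_q(z_s)\,\|\,\mathrm{law}_\nu(z_s)\big)=\frac12\int_0^s\E\,\big|\Pi(\langle\phi\rangle_{q_{s'}}-\langle\phi\rangle_{\nu_{s'}})\big|^2ds' .
\end{equation}
Suppose that $\|\Pi\,\Cov\,\Pi\|\le\alpha(s)$ for $\nu_s$ in every additional external field. Then the centered cumulant generating function of $v\cdot\phi$ is at most $\alpha(s)|v|^2/2$ for $v$ in the range of $\Pi$. The variational formula for relative entropy gives
\begin{equation}\label{eq:mean}
\big|\Pi(\langle\phi\rangle_{q_s}-\langle\phi\rangle_{\nu_s})\big|^2\le2\alpha(s)\,D(q_s\|\nu_s).
\end{equation}
Hence $-H'\le\alpha H$, and
\begin{equation}\label{eq:H}
H(s)\ge H(0)\exp\Big[-\int_0^s\alpha(s')\,ds'\Big].
\end{equation}
Also $\nabla\log(q_s/\nu_s)=\nabla\log(q/\nu)$ and $\E\,q_s=q$. If $-\log\nu_s$ has Hessian at least $\zeta>0$, the Bakry--\'Emery criterion therefore gives
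\begin{equation}\label{eq:BE}
H(s)\le\frac1{2\zeta}\int q\,|\nabla\log(q/\nu)|^2 .
\end{equation}

\paragraph{Theorem~\ref{thm:main}(ii).} Take $\nu=\nu_y$ and $\Pi=1$. Section~\ref{sec:reduce} allows arbitrary fields and additional masses, so we may take $\alpha(s)=\chi_*$. At $s=c+4\lambda$ the Hessian is at least $2$, because $K\succeq-c$ and $U''\ge2-4\lambda$. Equations~\eqref{eq:H} and~\eqref{eq:BE} give Eq.~\eqref{eq:LSI} with $\gamma=2e^{-(c+4\lambda)\chi_*}$.

For a sweep take $s=2c$. The field $\eta$ of Eq.~\eqref{eq:sweep} can be generated from $z_s$ as $Cz_s/s+(C-C^2/s)^{1/2}\xi$, and the new configuration is generated from $\eta$. By data processing and Eq.~\eqref{eq:girsanov}, the relative entropy after the sweep is at most $H(0)-H(2c)$. We may therefore take $e^{-\rho}=1-e^{-2c\chi_*}$.

\paragraph{Theorem~\ref{thm:main}(iii).} Let $D_y$ be the relative entropy between the laws of $y$ under $q$ and under $p$. By data processing, $D_y\le D(\Lambda)$. The joint laws of $(y,\phi)$ initially have relative entropy $D(q\|p)$, so by the chain rule the conditional part is $D(q\|p)-D_y$. The updates leave $y$ unchanged and contract the conditional part by part (ii). Discarding $y$ at the end gives Eq.~\eqref{eq:main}. \qed

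\paragraph{Corollary~\ref{cor}.} For the initial law $\pi$ we have $D_y=0$, which gives the first bound. By the Otto--Villani theorem, Eq.~\eqref{eq:LSI} implies $W_2^2\le(2/\gamma)D$ at each $y$, with $W_2$ the quadratic Wasserstein distance. Averaging over $y$ couples $\pi_n$ and $p$ with mean squared distance at most $(2/\gamma)e^{-\rho n}D_0$. The triangle inequality in $L^2$, applied to each mode, gives the second bound.

For the white-noise start, let $\phi^*\sim p$ generate $y$, let $\phi\sim\mathcal N(0,1)$ be independent, and let $P(y|\phi)$ be the density of Eq.~\eqref{eq:y}. The initial joint relative entropy is $D(\mathcal N(0,1)\|p)+\E\log[P(y)/P(y|\phi)]$. Mutual information is nonnegative, so $\E\log P(y)\le\E\log P(y|\phi^*)$. The second term is therefore at most
\[
\tfrac t2\,\E\,(\phi-\phi^*)\cdot B(\phi-\phi^*)\le\tfrac t2\big(V+\E|\phi^*|^2\big).
\]
The action lies between $\sum_x(\phi_x^2-C_1)$ and $C_1\sum_x(1+\phi_x^4)$ for a constant $C_1$. This bounds $|\log Z|$, $\E|\phi^*|^2$ and $D(\mathcal N(0,1)\|p)$ by constant multiples of $V$. \qed

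\subsection{Continuum limit}\label{app:cont}
Let $G^s$ be the zero-field covariance operator of Eq.~\eqref{eq:Scont} with $m_0^2$ raised by $s$, and let $\chi^s=\|G^s\|$ be its susceptibility. We use two published bounds. The infrared bound~\cite{FSS} states that the eigenvalue of $G^s$ at $k\ne0$ is at most $1/\kh^2$. Proposition~4.1 of Ref.~\cite{BD}, with its scale parameter equal to $1/s$, gives $s_0<\infty$ and an integrable function $\epsilon(s)\ge0$ on $[s_0,\infty)$, both independent of $\ell$ and $L$, such that
\[
\chi^s\le1/s+\epsilon(s)\qquad(s\ge s_0).
\]
Choose $\Lambda_0$ so that $t=\Lambda^2/4$ satisfies $0.9t\ge s_0$ and $\int_{0.9t}^\infty\epsilon\le1/25$. Since $\chi^s$ decreases with $s$, integration over $[0.9t,t]$ gives $t\chi^t\le10\log(10/9)+2/5<3/2$.

\paragraph{High modes of a ferromagnet.} Let $\Pi=1-B$. Let $\mathcal C$ be the covariance of the model with mass raised by $t$, in an arbitrary field. By Eq.~\eqref{eq:DSS}, $0\le\mathcal C\le G^t$ entrywise. Split $v=\Pi v$ into its positive and negative parts, $v=v_+-v_-$, and write $\bar v=v_++v_-$. Dropping the nonpositive cross term,
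\[
v\cdot\mathcal Cv\le v_+\cdot G^tv_++v_-\cdot G^tv_-=\tfrac12\big(\bar v\cdot G^t\bar v+v\cdot G^tv\big)\le\alpha_0|v|^2,\qquad\alpha_0=\tfrac12(\chi^t+\Lambda^{-2}).
\]
Our choice of $t$ gives $t\alpha_0\le7/8$.

\paragraph{Completing the tether to a mass.} Apply Eq.~\eqref{eq:H} to $\nu_y$ with this $\Pi$, for $0\le s\le t$. At $s=t$ the added quadratic form is $tB+t\Pi=t$, so the measure is the ferromagnet just considered.

For $s<t$, the measure $\nu_s$ in any field is a mixture of such ferromagnets over an additional field $z$ in the range of $\Pi$. The mixing density is $e^{-|z|^2/2(t-s)}$ times the partition function of the ferromagnet. Its negative logarithm has Hessian at least $(t-s)^{-1}-\alpha_0>0$. The conditional mean of $v\cdot\phi$ has gradient $\Pi\mathcal Cv$ in $z$, of norm at most $\alpha_0|v|$. The law of total variance and the Brascamp--Lieb inequality therefore allow us to take
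\[
\alpha(s)=\alpha_0+\frac{\alpha_0^2}{(t-s)^{-1}-\alpha_0}=\frac{\alpha_0}{1-(t-s)\alpha_0}.
\]
Hence $H(t)\ge(1-t\alpha_0)H(0)\ge H(0)/8$.

For $s>t$ continue by observing all modes. The conditional measure is a ferromagnet with mass raised by $s$, so we may take $\alpha(s)=\chi^s$. This gives $H(s)\ge e^{-1/25}\,t\,H(0)/(8s)$. Equation~\eqref{eq:BE} holds for large $s$ with $\zeta=s+m_0^2$. Letting $s\to\infty$ at fixed $\ell$ gives Eq.~\eqref{eq:LSI} with $\gamma=e^{-1/25}t/8>\Lambda^2/34$. The proof of Eq.~\eqref{eq:main} is unchanged. \qed

\subsection{Subextensive data}\label{app:lower}
Let $\bar\phi=\E[\phi|\mathcal Y]$. We first show that $\E|\bar\phi|^2=o(V)$. By Eq.~\eqref{eq:DSS}, the covariance of $p$ in any field has norm at most $\bar\chi=\bar\chi(\kappa)$. In case (a), the argument for Eq.~\eqref{eq:mean} gives $\E|\bar\phi|^2\le2\bar\chi\,I(\phi;\mathcal Y)=o(V)$.

In case (b), let $\Pi$ project on the $n=o(V)$ given real modes, and let $\Pi'=1-\Pi$. Then $\E|\Pi\bar\phi|^2\le n\bar\chi$, and the same argument gives $\E|\Pi'\bar\phi|^2\le2\bar\chi\,I(\Pi'\phi;\Pi\phi)$. The differential entropy of $\Pi\phi$ is at most $\frac n2\log(2\pi e\bar\chi)$. Its mean Fisher information given $\Pi'\phi$ is $\E\,\mathrm{tr}(\Pi\nabla^2S)\le nC_2$, with $C_2=4d\kappa+2+12\lambda\bar\chi$. By the Stam and Jensen inequalities, its conditional entropy is at least $\frac n2\log(2\pi e/C_2)$. Thus $I(\Pi'\phi;\Pi\phi)\le\frac n2\log(C_2\bar\chi)=o(V)$.

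Now fix a cube $\mathcal Q$, and let $v_x=|\mathcal Q|^{-1/2}\one_{\mathcal Q+x}$. The law of total variance, averaged over $x$, gives
\[
\E\|\Cov(\phi|\mathcal Y)\|\ge\Var_p(v_0\cdot\phi)-\frac1V\sum_x\E(v_x\cdot\bar\phi)^2\ge\Var_p(v_0\cdot\phi)-\frac{|\mathcal Q|}V\,\E|\bar\phi|^2 .
\]
The last term vanishes as $L\to\infty$. By the Griffiths inequalities, the lower limit of $\Var_p(v_0\cdot\phi)$ is at least its value in the free infinite-volume state. That value tends to $\chi_\infty(\kappa)$ as $\mathcal Q\uparrow\mathbb Z^d$. \qed

\end{document}
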